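\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newcommand{\nv}{\mathsf v}
\newcommand{\na}{\mathsf e}
\newcommand{\nf}{\mathsf f}

\begin{document}
\title{On the asymptotic distribution of the spectral gap of the symmetrized Chatterjee graph above its threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two directions of Chatterjee's correlation use two orderings of one sample, which together form a 4-regular graph. We derive the root-$n$ limit law of its spectral gap when the maximal correlation exceeds $(\sqrt3-1)/2$ and the copula density is bounded away from zero and infinity, with square-integrable first derivatives. This gives a symmetric, root-$n$ consistent rank estimator of the maximal correlation with no smoothing parameter. Its limit is normal with an explicit variance if the optimal transformations are unique up to sign, and is the largest eigenvalue of a Gaussian matrix otherwise. Below the threshold the estimator is inconsistent. The results extend to any fixed number $M$ of neighbors, with a threshold that tends to zero as $M$ increases.
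\end{abstract}

\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with continuous marginals. We consider inference on the strength of the dependence between $X$ and $Y$ when neither variable is singled out as the response.

Chatterjee (2021) sorts the sample by $X$, records the ranks $R_1,\dots,R_n$ of $Y$ in that order, and computes
\[
\xi_n(X,Y)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|R_{i+1}-R_i|
\]
\cite{chatterjee}. This statistic uses only ranks and needs no bandwidth. It is asymptotically normal at the root-$n$ rate, also under dependence \cite{LinHanCLT,kroll}. Lin \& Han (2023) extended it to $M$ right nearest neighbors \cite{LinHan}, and Dette \& Han (2026) discuss efficient estimation of its limit \cite{DetteHan}. For problems without a direction, Zhang (2022) studied $\max\{\xi_n(X,Y),\xi_n(Y,X)\}$ and obtained a skew normal limit under independence \cite{zhang}.

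The classical symmetric measure of dependence is the maximal correlation
\[
\rho_1=\sup_{f,g}\operatorname{Corr}\{f(X),g(Y)\},
\]
which satisfies all of R\'enyi's axioms \cite{renyi}. For finite contingency tables its estimator has a classical limit theory \cite{sethuraman}. For continuous data the standard estimators rely on smoothing or regularization \cite{ace,fbg}. We ask whether the two directions of Chatterjee's construction, used together, give root-$n$ inference on $\rho_1$ without smoothing.

Our starting point is the proof in \cite{zhang}, which places the $X$-neighbors and the $Y$-neighbors in one graph to control the dependence between the two statistics. We use such a graph as the statistic itself. Join each observation to its right nearest neighbor in $X$ and to its right nearest neighbor in $Y$, the largest value being followed by the smallest. We call this 4-regular multigraph $\mathcal G_n$ the symmetrized Chatterjee graph. Let $\lambda_1$ be its spectral gap, the smallest positive eigenvalue of its Laplacian, and put
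\begin{equation}\label{nn}
\hat\rho_1=\frac{2-\lambda+\sqrt{\lambda^2-8\lambda+4}}{4},\qquad \lambda=\min\{\lambda_1,\,4-2\sqrt3\}.
\end{equation}
We work under the following condition.
\begin{itemize}
\item[(A)] The copula of $(X,Y)$ has a density $c$ that is bounded away from $0$ and $\infty$ and has square-integrable weak first derivatives on $(0,1)^2$.
\end{itemize}
Our main result gives the limit law of $\sqrt n(\hat\rho_1-\rho_1)$ for every such copula with $\rho_1>(\sqrt3-1)/2\approx0.366$. If the standardized optimal transformations are unique up to sign, the limit is a centered normal law. Its variance is that of an oracle who knows the transformations, plus an explicit term that diverges at the threshold. With $M$ neighbors, both the threshold and the extra term tend to zero as $M$ increases.

The graph $\mathcal G_n$, with time in the role of $X$, was proposed by Steinerberger to test whether a sequence is i.i.d.\ \cite{steinerberger}, and was explored further in \cite{korssjoen}. Under independence, Friedman's theorem gives $\lambda_1\to4-2\sqrt3$ \cite{friedman}. Thresholds for outlying eigenvalues are known in sparse block models \cite{blm}, and Gaussian fluctuations of outliers are known in dense spiked models \cite{paul}. We are not aware of an earlier limit law for the spectral gap of $\mathcal G_n$ under dependence.

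The normal approximations used for $\xi_n$ concern sums of local terms, and an eigenvalue is not such a sum. We bridge this gap with the polynomial method of Chen, Garza-Vargas, Tropp \& van Handel \cite{cgtv}, in the approximate form introduced by Magee, Puder \& van Handel \cite{mpv}. The new ingredient is an expansion for copulas that are constant on a $k\times k$ grid, with a remainder of order $k^2/n^2$ uniformly in the copula. At $k\approx\sqrt n$ this remainder is small enough to bound root-$n$ fluctuations, and the grid model is also contiguous to the true model.

Section 2 states the main results. Section 3 applies them to nearest neighbor graphs and gives an example. Section 4 discusses their scope. All proofs are in the Appendix.

\section{Main results}
Let $U=F_X(X)$ and $V=F_Y(Y)$, and let $Kg(u)=\int_0^1c(u,v)g(v)\,dv$. The singular values $1=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$ of $K$ on $L^2[0,1]$ are the canonical correlations. Under (A) we have $\rho_1<1$, because $c$ is bounded away from zero.

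Let $S$ be the permutation matrix with $S_{ij}=1$ when $X_j$ is the cyclic right nearest neighbor of $X_i$, and define $T$ from $Y$ in the same way. For a function $\kappa$ on the circle with Fourier coefficients $\hat\kappa(l)$, write $\kappa[S]=\sum_l\hat\kappa(l)S^l$. Throughout, $\psi$ is a fixed nonzero, even, nonnegative trigonometric polynomial with $\psi(0)=0$, and
\[
H=\psi[S]+\psi[T].
\]
The eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ of $H$ lie in $[0,L]$, where $L=2\max\psi$. The choice $\psi(\theta)=2-2\cos\theta$ gives the Laplacian of $\mathcal G_n$.

For $x>0$, with integrals taken against the uniform distribution on the circle, define
\begin{gather*}
m(x)=\int\frac1{\psi+x},\qquad r(x)=\frac{xm(x)}{1-xm(x)},\qquad \Lambda(x)=\frac1{m(x)}-2x,\\
\kappa_x=\frac1{m(x)(\psi+x)}-1,\qquad s(x,x')=\sum_l\hat\kappa_x(l)\hat\kappa_{x'}(l).
\end{gather*}
Our first lemma collects the properties of these functions (see Appendix A.1). The factorization in it is familiar from free probability \cite{haagerup}.

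\begin{Lem}\label{basic}
The function $r$ is a bijection of $(0,\infty)$ with $r'>0$. The function $\Lambda$ is strictly concave, satisfies $\Lambda'(x)=s(x,x)-1$, and tends to $-\infty$. It attains its maximum $\Lambda_c$ at a point $x_c$ with $r_c:=r(x_c)\in(0,1)$, and $\Gamma:=\Lambda\circ r^{-1}$ decreases from $\Lambda_c$ to $0$ on $[r_c,1]$. Moreover,
\begin{equation}\label{factor}
m(x)\{H-\Lambda(x)\}=(I+\kappa_x[S])^{-1}(I-\kappa_x[S]\kappa_x[T])(I+\kappa_x[T])^{-1}.
\end{equation}
\end{Lem}

We define the estimator $\hat\rho_j\in[r_c,1]$ by
\[
\Gamma(\hat\rho_j)=\min\{\lambda_j,\Lambda_c\}.
\]
It depends only on the ranks and is symmetric in $X$ and $Y$.

Fix a singular value $\rho\in(0,1)$ of $K$, and let $\mathcal F=\{f:KK^*f=\rho^2f\}$. For $f\in\mathcal F$ put $g=K^*f/\rho$. Writing $f=f(U)$ and $g=g(V)$, let
\[
\phi=f+g,\qquad \varepsilon=g-\rho f,\qquad \delta=f-\rho g,\qquad \zeta=fg-\tfrac\rho2(f^2+g^2).
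\]
Then $E[\varepsilon|U]=E[\delta|V]=E\zeta=0$. The same quantities for a second function $\tilde f\in\mathcal F$ carry a tilde. For $|s|<1$ define
\begin{equation}\label{excess}
\mathcal V_{f,\tilde f}(s)=\frac s2\,\big\langle\gamma,(I-s\mathcal K)^{-1}\gamma\big\rangle,\qquad
\gamma=\begin{pmatrix}E[\varepsilon\tilde\varepsilon\,|\,U=\cdot\,]\\ E[\delta\tilde\delta\,|\,V=\cdot\,]\end{pmatrix},\qquad
\mathcal K=\begin{pmatrix}0&K\\K^*&0\end{pmatrix}.
\end{equation}
The inner product is that of $L^2[0,1]\oplus L^2[0,1]$, on which $\mathcal K$ has norm one.

We identify a function of $(U,V)$ with the vector of its sample values and write $\langle a,a'\rangle_n=n^{-1}\sum_ia_ia_i'$. Set
\[
G_n(f,z)=\langle\phi,(H-z)^{-1}\phi\rangle_n,\qquad
G(f,z)=\frac{2(1+\rho)m(x)}{b(x)}\|f\|_2^2,\qquad b(x)=\frac{r(x)-\rho}{1+r(x)}.
\]
Here and below, $z<\Lambda_c$ and $x>x_c$ are linked by $z=\Lambda(x)$. The next lemma describes the fluctuations of $G_n$ far from the spectrum (see Appendix A.3).

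\begin{Lem}\label{far}
Suppose that $c$ is bounded and that $f$ and $g$ have bounded variation for all $f\in\mathcal F$. There is $x_0$, depending only on $\psi$ and an upper bound for $c$, such that for $x\ge x_0$
\begin{equation}\label{F}
\sqrt n\{G_n(f,z)-G(f,z)\}\xrightarrow{d}F(f,z):=m\left\{\frac{N_1(f)}{b}+\frac{2(1-b)N_2(f)+W(f,x)}{b^2}\right\}.
\end{equation}
The convergence is joint over finitely many $(f,x)$, and second moments converge. The process $(N_1,N_2)$ is centered Gaussian with the covariances of $(\phi^2,\zeta)$. The process $W$ is centered Gaussian, independent of $(N_1,N_2)$, and
\[
\Cov\{W(f,x),W(\tilde f,x')\}=4\,\mathcal V_{f,\tilde f}(s(x,x')).
\]
\end{Lem}

To carry this result up to an eigenvalue we need bounds close to the spectrum. A copula density is a \emph{checkerboard of order $k$} if it is constant on each cell of the regular $k\times k$ grid. The essential feature of the following lemma is that its constants depend neither on $k$ nor on the density (see Appendix A.4).

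\begin{Lem}\label{master}
There are constants $C$ and $p$, depending only on $\psi$, with the following property. Let $c$ be a checkerboard of order $k\ge3$, let $\varphi$ be constant on its cells with $|\varphi|\le1$, and put $\eta_n(h)=\langle\varphi,h(H)\varphi\rangle_n$. Then there are continuous linear functionals $\nu_0,\nu_1,\eta$ and a continuous bilinear form $\Sigma$ on $C^p[0,L]$ such that, for all $n$,
\begin{align}
\big|E\Tr h(H)-n\nu_0(h)-\nu_1(h)\big|&\le C\|h\|_{C^p}\,\frac{k^2}{n},\label{m1}\\
\big|nE[(\eta_n-\eta)(h)\,(\eta_n-\eta)(\tilde h)]-\Sigma(h,\tilde h)\big|&\le C\|h\|_{C^p}\|\tilde h\|_{C^p}\,\frac{k^2}{n}.\label{m2}
\end{align}
\end{Lem}

From (\ref{m1}) we obtain the location of the small eigenvalues (see Appendix A.5). In particular, $\hat\rho_j$ is inconsistent when $\rho_j<r_c$.

\begin{Lem}\label{location}
Under (A), $\hat\rho_j\to\max\{\rho_j,r_c\}$ in probability for every fixed $j$.
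\end{Lem}

Together with (\ref{m2}), Lemmas \ref{far} and \ref{location} lead to our main theorem (see Appendix A.6).

\begin{Thm}\label{main}
Assume (A). Let $j\ge1$, let $\rho=\rho_j=\dots=\rho_{j+d-1}>r_c$ be a canonical correlation of multiplicity exactly $d$, and let $s=s(x_*,x_*)<1$, where $r(x_*)=\rho$. Then
\[
\sqrt n\,(\hat\rho_j-\rho,\dots,\hat\rho_{j+d-1}-\rho)
\]
converges in distribution to the eigenvalues, in decreasing order, of the centered Gaussian quadratic form $Q$ on $\mathcal F$ with
\[
\Cov\{Q(f),Q(\tilde f)\}=E[\zeta\tilde\zeta]+\mathcal V_{f,\tilde f}(s).
\]
In particular, if $\rho_1>\max\{\rho_2,r_c\}$ and $f,g$ are the standardized optimal transformations, then
\begin{equation}\label{clt}
\sqrt n(\hat\rho_1-\rho_1)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\Var(\zeta)+\mathcal V_{f,f}(s).
\end{equation}
\end{Thm}

The term $\Var(\zeta)$ is the asymptotic variance of Pearson's correlation of the pairs $(f(U_i),g(V_i))$, which could be computed if the optimal transformations were known. The second term is the cost of not knowing them. The operator $I-s\mathcal K$ is positive, and $(1,1)^T$ is an eigenvector of $\mathcal K$ with eigenvalue one. Projecting $\gamma$ on this vector gives
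\begin{equation}\label{lower}
\mathcal V_{f,f}(s)\ge(1-\rho_1^2)^2\frac{s}{1-s},
\end{equation}
with equality when $\varepsilon$ and $\delta$ have constant conditional variances. Thus $\sigma^2$ is positive, and it diverges as $\rho_1\downarrow r_c$.

\section{Nearest neighbor estimators}
For one neighbor, all quantities have closed forms. Both corollaries below are proved in Appendix A.7.

\begin{Cor}\label{one}
For the Laplacian of $\mathcal G_n$,
\[
\Gamma(\rho)=\frac{4\rho(1-\rho)}{1+2\rho},\qquad r_c=\frac{\sqrt3-1}2,\qquad s=\frac1{2\rho(1+\rho)},
\]
and $\hat\rho_1$ is given by (\ref{nn}). If (A) holds and $\rho_1>\max\{\rho_2,r_c\}$, then
\[
\sqrt n\left\{\lambda_1-\frac{4\rho_1(1-\rho_1)}{1+2\rho_1}\right\}\xrightarrow{d}N\left(0,\ \frac{16(2\rho_1^2+2\rho_1-1)^2}{(1+2\rho_1)^4}\,\sigma^2\right).
\]
\end{Cor}

Using $M$ right nearest neighbors in each direction corresponds to $\psi_M(\theta)=\frac2M\sum_{l=1}^M(1-\cos l\theta)$. We mark the associated quantities by $M$. Let $\hat M$ be the smallest $M\le n$ with $\hat\rho_{1,M}>2r_{c,M}$, and let $\hat M=1$ if there is none.

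\begin{Cor}\label{many}
We have $r_{c,M}\to0$ as $M\to\infty$. If (A) holds and $X$ and $Y$ are dependent, then $\hat\rho_{1,\hat M}-\rho_1=O_P(n^{-1/2})$. If also $\rho_1>\rho_2$, the variance in (\ref{clt}) satisfies $\sigma_M^2\to\Var(\zeta)$ as $M\to\infty$.
\end{Cor}

A repeated canonical correlation can produce a skewed limit. Take $M=1$ and
\[
c(u,v)=1+2\rho\cos2\pi(u-v),\qquad r_c<\rho<1/2.
\]
The unit vectors of $\mathcal F$ are $f_t(u)=\sqrt2\cos(2\pi u-t)$, with $g_t=f_t$. For the pair $f_t,f_{t'}$, direct integration gives
\[
E[\zeta\tilde\zeta]=\tfrac12-\rho^2+(\tfrac12-\tfrac34\rho^2)\cos2(t-t').
\]
Both components of $\gamma$ equal $(1-\rho^2)\cos(t-t')-\rho^2\cos(4\pi u-t-t')$, and $K$ annihilates the second term. Theorem \ref{main} therefore yields
\[
\sqrt n(\hat\rho_1-\rho)\xrightarrow{d}a_0Z_0+a_1\sqrt{Z_1^2+Z_2^2},
\]
where $Z_0,Z_1,Z_2$ are independent standard normal variables and
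\[
a_0^2=\frac12-\rho^2+\frac{s(1-\rho^2)^2}{2(1-s)}+\frac{s\rho^4}2,\qquad
a_1^2=\frac12-\frac34\rho^2+\frac{s(1-\rho^2)^2}{2(1-s)}.
\]
The skew normal law in \cite{zhang} has the same form, with $|Z_1|$ in place of the square root.

\section{Discussion and conclusions}
Under (A) and above an explicit threshold, the two orderings behind $\xi_n(X,Y)$ and $\xi_n(Y,X)$ determine the maximal correlation to root-$n$ accuracy through one eigenvalue of a sparse matrix. In the setting of (\ref{clt}), the limit is centered at the population value and is nondegenerate. Subsampling without replacement, with a subsample size that tends to infinity and is $o(n)$, therefore gives asymptotically valid confidence intervals \cite{pr}.

The results have three limitations. First, (A) covers every positive Lipschitz density on the closed square, including the Frank and Plackett families, but it excludes unbounded densities such as those of dependent Gaussian pairs. Second, the limit theorem keeps $M$ fixed as $n$ grows. Third, we obtain no limit law at or below the threshold, and in particular none under independence. The null distribution of $\lambda_1$ depends only on $n$ and $\psi$, so a test can still be calibrated by simulation.

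\section*{Appendix}
The letter $C$ denotes constants that may change from line to line.

\subsection*{A.1. Proof of Lemma \ref{basic}}
Since $\psi>0$ almost everywhere, $xm(x)=\int x/(\psi+x)$ increases from $0$ to $1$ with positive derivative. This proves the claim about $r$. With $m_i=\int(\psi+x)^{-i}$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\Lambda'=\frac{m_2}{m_1^2}-2=s(x,x)-1,\qquad \Lambda''=\frac{2(m_2^2-m_1m_3)}{m_1^3}<0.
\]
Because $\psi(\theta)=O(\theta^2)$, we have $\int1/\psi=\infty$ and $\Lambda(0+)=0$. Also $\Lambda=x(1-r)/r$ is positive for $r<1$, vanishes at $r=1$, and tends to $-\infty$. The claims about $x_c$ and $\Gamma$ follow. Finally, $(1+\kappa_x)^{-1}=m(\psi+x)$, so
\[
m(H-\Lambda)=(I+\kappa_x[S])^{-1}+(I+\kappa_x[T])^{-1}-I,
\]
which is (\ref{factor}). \qed

\medskip
We record a consequence. A \emph{word} $w$ is a formal product of blocks that alternate between nonzero powers of $S$ and nonzero powers of $T$. The empty word is denoted by $1$. If the exponents are $l_1,l_2,\dots$, put $|w|=\sum|l_i|$ and $\kappa_x(w)=\prod\hat\kappa_x(l_i)$. We have $\hat\kappa_x(0)=0$. Expanding in powers of $\psi/x$ shows that $\sum_l|\hat\kappa_x(l)|C^{|l|}\to0$ as $x\to\infty$, for any fixed $C$. Inverting (\ref{factor}) therefore gives, for large $x$,
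\begin{equation}\label{series}
\mathcal R:=m^{-1}(H-\Lambda)^{-1}=\sum_w\kappa_x(w)\,w,\qquad \sum_w|\kappa_x(w)|C^{|w|}<\infty.
\end{equation}
Reading $w$ from left to right defines a non-backtracking walk in $\mathcal G_n$ from any index $i$. We denote its endpoint by $i\cdot w$.

\subsection*{A.2. Counting patterns}
Orient each edge of $\mathcal G_n$ towards the right neighbor and color it $X$ or $Y$. A \emph{pattern} is a directed graph with $\nv$ points and $\na$ colored arcs, in which the arcs of each color form disjoint directed paths. These paths, including single points, are its $X$-runs and $Y$-runs.

Give each point $a$ a bounded weight $\varphi_a(u,v)$, with all but at most four weights equal to one. Let $\pi_n$ be the expected sum, over all injective embeddings of the pattern in $\mathcal G_n$, of the product of the weights. Call $a$ \emph{free} in each of the following cases: it has no $Y$-arc and $E[\varphi_a|U]=0$; it has no $X$-arc and $E[\varphi_a|V]=0$; it has no arc and $E\varphi_a=0$. Let $\nf$ be the number of free points.

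\begin{Lem}\label{patterns}
Let $c$ be bounded. If $\nv\le n/2$, then
\[
|\pi_n|\le C^{\nv}n^{\nv-\na-\nf}\prod_a\|\varphi_a\|_\infty,
\]
where $C$ depends only on an upper bound for $c$. Moreover,
\[
n^{\na-\nv}\pi_n\to\int\prod_a(c\varphi_a)(u_{X(a)},v_{Y(a)}),
\]
where $X(a)$ and $Y(a)$ are the runs containing $a$, and there is one variable of integration for each run. The same limit holds for samples from uniformly bounded copula densities that converge to $c$ in $L^2$.
\end{Lem}

\begin{proof}
Place the points at $(u_a,v_a)$. Let $I_X$ be the union of the open circular intervals from $u_a$ to $u_{a'}$ over the $X$-arcs $(a,a')$, and define $I_Y$ similarly. With $\mu=P(U\in I_X\text{ or }V\in I_Y)$ and $(n)_\nv=n!/(n-\nv)!$,
\[
\pi_n=(n)_\nv\int(1-\mu)^{n-\nv}\prod_a(c\varphi_a)(u_a,v_a)\,\mathbf 1\{u_a\notin I_X,\ v_a\notin I_Y\}\,du_a\,dv_a .
\]
Where the indicators equal one, the intervals of each color are disjoint. If $t$ is the total length of all $\na$ intervals, then $\mu\ge t/2$ and $(1-\mu)^{n-\nv}\le e^{-nt/4}$.

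Suppose $a$ is free of the first kind. Then $v_a$ occurs only in the factor indexed by $a$, and integrating it out gives $-\int_{I_Y}(c\varphi_a)(u_a,v)\,dv=O(t)$. The other two kinds are treated in the same way. Now use the initial positions of the runs and the $\na$ interval lengths as variables. The integral of $t^{\nf}e^{-nt/4}$ over the lengths is at most $C^{\nv}n^{-\na-\nf}$, which proves the bound.

For the limit, multiply the lengths by $n$ and hold them fixed. The indicators tend to one almost everywhere. Since $\mu=t+O(t^2)$, the factor $(1-\mu)^{n-\nv}$ tends to a product of standard exponential densities. Continuity of translation in $L^1$ and dominated convergence complete the proof, also for a convergent sequence of densities.
\end{proof}

In particular, the expected number of cycles of length $l\le n/2$ in $\mathcal G_n$ is at most $C^l$. A non-backtracking walk that repeats a point contains a cycle, and each point lies on at most $|w|+1$ of the $w$-walks. Hence, for $w\ne1$,
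\begin{equation}\label{loops}
E\Tr w\le E\,\#\{i:\text{the $w$-walk from $i$ repeats a point}\}\le C^{|w|}.
\end{equation}
For $|w|>n/2$ this bound is trivial.

Next let $w$ have $2l$ blocks, starting with a power of $S$. A closed $w$-walk traces a connected pattern with all degrees at least two. Patterns with $\na>\nv$ are negligible. A pattern with $\na=\nv$ is a cycle traversed $q$ times, and it corresponds to a factorization $w=w_0^q$. As in Nica's count for uniform permutations \cite{nica}, Lemma \ref{patterns} gives
\begin{equation}\label{nica}
E\Tr w\to\sum_{q:\ w\text{ is a $q$th power}}\ \sum_{i\ge0}\rho_i^{2l/q}.
\end{equation}
Every other nonempty word is conjugate to such a word or to a single block. The trace of a single block is zero for large $n$.

\subsection*{A.3. Proof of Lemma \ref{far}}
\emph{Step 1: reduction to residuals.} For $w\ne1$ let
\[
Z_w=\frac1n\sum_ie_1(i)\,e_2(i\cdot w).
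\]
Here $e_1=\varepsilon$ if the first block of $w$ is a power of $S$, and $e_1=\delta$ otherwise. The last block determines $e_2$ in the same way. Note that $Z_{w^{-1}}=Z_w$. Put $W_n=\sum_{w\ne1}\kappa_x(w)Z_w$, and let $\mathbb P_n$ denote the sample mean. We claim that, for large $x$,
\begin{equation}\label{identity}
\frac{G_n(f,z)}m=\frac{\mathbb P_n\phi^2}{b}+\frac{2(1-b)\mathbb P_n\zeta+W_n}{b^2}+O(1/n),
\end{equation}
with a deterministic bound on the error.

Let $A=\kappa_x/(1+\kappa_x)=1-m(\psi+x)$, $A_S=A[S]$ and $A_T=A[T]$. Then $\mathcal R^{-1}=I-A_S-A_T$ and $A(0)=1/(1+r)$. Write $\approx$ between vectors whose difference has $\ell^1$ norm $O(1)$, and between numbers whose difference is $O(1/n)$. By (\ref{series}), all matrices here are uniformly bounded on $\ell^1$ and $\ell^\infty$.

Bounded variation gives $A_Sf\approx A(0)f$ and $A_Tg\approx A(0)g$. Since $\phi=(1+\rho)f+\varepsilon=(1+\rho)g+\delta$,
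\[
A_S\phi\approx(1-b)f+A_S\varepsilon,\qquad A_T\phi\approx(1-b)g+A_T\delta.
\]
With $\omega=A_S\varepsilon+A_T\delta$, it follows that $\mathcal R^{-1}\phi\approx b\phi-\omega$, and so $b\mathcal R\phi\approx\phi+\mathcal R\omega$. Using this twice, together with $f\varepsilon+g\delta=2\zeta$, we obtain
\begin{align*}
b^2\langle\phi,\mathcal R\phi\rangle_n&\approx b\,\mathbb P_n\phi^2+\langle\phi,\omega\rangle_n+\langle\omega,\mathcal R\omega\rangle_n\\
&\approx b\,\mathbb P_n\phi^2+2(1-b)\mathbb P_n\zeta+\langle\varepsilon,A_S\varepsilon\rangle_n+\langle\delta,A_T\delta\rangle_n+\langle\omega,\mathcal R\omega\rangle_n.
\end{align*}
Let $\mathcal R_{SS}$ and $\mathcal R_{ST}$ be the parts of the series (\ref{series}) with the indicated first and last blocks. Then
\[
A_S\mathcal R=\mathcal R_{SS}+\mathcal R_{ST},\qquad \mathcal R_{ST}=\mathcal R_{SS}\kappa_x[T],\qquad \mathcal R_{SS}=(I+\mathcal R_{ST})\kappa_x[S].
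\]
Hence $\mathcal R_{ST}=A_S\mathcal RA_T$ and $\mathcal R_{SS}=A_S+A_S\mathcal RA_S$, and the same holds with $S$ and $T$ exchanged. The last three inner products above therefore add up to $W_n$, which proves (\ref{identity}).

\emph{Step 2: moments.} If a $w$-walk repeats no point, both of its endpoints are free. Lemma \ref{patterns} and (\ref{loops}) give $|EZ_w|\le C_fC^{|w|}/n$. Replacing one observation changes at most $C|w|$ summands of $Z_w$, so the Efron--Stein inequality yields
\begin{equation}\label{dom}
nEZ_w^2\le C_fC^{|w|}.
\end{equation}
Here $C$ depends only on the bound for $c$, and this determines $x_0$ through (\ref{series}).

Expand $n^2E[Z_w\tilde Z_{w'}]$ according to the pattern traced by the two walks. By Lemma \ref{patterns}, patterns with $\nv-\na-\nf\le0$ contribute $O(1)$. This covers disjoint walks, because each tree component then has two free points. It also covers all connected patterns except trees without a free point. In such a tree every leaf is an endpoint of both walks, so the walks coincide up to direction. Hence $nE[Z_w\tilde Z_{w'}]\to0$ unless $w'\in\{w,w^{-1}\}$.

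In that case, let $w$ have $l$ blocks and write $\gamma=(\gamma_S,\gamma_T)$. By Lemma \ref{patterns}, the limit is
\[
\langle\gamma_S,KK^*K\cdots\gamma_\bullet\rangle\qquad\text{or}\qquad\langle\gamma_T,K^*KK^*\cdots\gamma_\bullet\rangle,
\]
according to the first block. There are $l-1$ operators, and $\bullet$ is the letter of the last block. These two numbers add up to $\langle\gamma,\mathcal K^{l-1}\gamma\rangle$.

Similarly, $nE[Z_w\,\mathbb P_n\varphi]\to0$ for bounded $\varphi$ with mean zero. Indeed, the point carrying $\varphi$ is free if it is off the walk, and otherwise it affects at most one endpoint.

\emph{Step 3: normality.} As in \cite{zhang}, we use Theorem 2.5 of \cite{chatterjee.clt}, in the following form. Let $J$ be a statistic that changes by a bounded amount when one observation is replaced, and let superscripts indicate replaced observations. Suppose that a rule, equivariant under relabeling, assigns a graph to each sample, and that $J-J^i-J^j+J^{ij}=0$ whenever $i$ and $j$ are nonadjacent in all four samples. Suppose also that an equivariant rule of bounded degree on samples of size $n+4$ contains the graphs of all subsamples of size $n$. Then the Wasserstein distance of the standardized $J$ from $N(0,1)$ is at most $C\{n^{1/2}/\Var(J)+n/\Var(J)^{3/2}\}$.

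Let $J/n$ be a linear combination of sample means of bounded functions and of variables $Z_w$ with $|w|\le R$. The effect on $J$ of deleting observation $j$ is determined by the ball of radius $R+1$ around $j$ in $\mathcal G_n$. Deleting an observation at distance more than $R+2$ from $j$ leaves this ball unchanged. We may therefore join $i$ and $j$ when their distance is at most $R+2$. Inserting four observations multiplies distances by at most five, which gives the required rule on $n+4$ points.

By Step 2, $\Var(J)/n$ converges, so $(J-EJ)/\sqrt n$ has a possibly degenerate normal limit. By the Cram\'er--Wold device, the variables $\sqrt nZ_w$ converge jointly to centered Gaussian variables $N_w(f)$, independent of the limits of the centered sample means. The $N_w$ have uniformly bounded variances and are independent for different pairs $\{w,w^{-1}\}$. By (\ref{series}) and (\ref{dom}), $\sqrt nW_n$ converges, with second moments, to
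\begin{equation}\label{W}
W(f,x)=\sum_{w\ne1}\kappa_x(w)N_w(f).
\end{equation}
The sum of $\kappa_x(w)\kappa_{x'}(w)$ over words with $l$ blocks and a given first letter is $s(x,x')^l$. The covariance of $W$ is thus $2\sum_{l\ge1}s(x,x')^l\langle\gamma,\mathcal K^{l-1}\gamma\rangle$, as claimed. Since $E\phi^2=2(1+\rho)\|f\|_2^2$, the lemma follows from (\ref{identity}). \qed

\subsection*{A.4. Proof of Lemma \ref{master}}
Put $y=k/n$. No constant in this proof depends on $k$ or $c$.

\emph{Step 1: polynomial approximation.} Start two walks, given by words of total length at most $q$, from independent uniform indices, where $q\ge1$. Let $\Theta$ be a function of the pattern they trace and of the cells of its points, with $|\Theta|\le1$. We claim that there is a polynomial $P$ of degree at most $Cq$, not depending on $n$, such that
\begin{equation}\label{poly}
|E\Theta-P(y)|\le(Cq)^{Cq}y^{q+2}\qquad\text{for }y\le1/(Cq).
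\end{equation}

Call the columns and rows of the grid \emph{lines}, and let $n_\ell$ be the number of observations in line $\ell$. A line is \emph{relevant} if it contains a point of the pattern or is cyclically adjacent to a parallel line that does. Let $\mathcal A$ be the event that $|yn_\ell-1|\le1/4$ for all relevant lines. Given the sample, each position of each walk is a uniform index. Binomial tail bounds therefore show that $\mathcal A$ fails with probability at most $Cq\,e^{-1/(Cy)}$, which is within the error allowed in (\ref{poly}).

On $\mathcal A$, every $X$-arc stays in its column or passes to the next one, and likewise for $Y$-arcs and rows. Call an assignment of cells to a pattern \emph{admissible} if it has this property. An arc inside a line imposes one condition on the order of that line: two specified points are consecutive, in a specified order. An arc between lines imposes two: its tail is last in its line, and its head is first in the next.

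Given the cells of all observations, the orders within the $2k$ lines are independent and uniform. Suppose a line with $n_\ell>q+2$ receives $e_\ell$ conditions. Then either they are contradictory, whatever the value of $n_\ell$, or they have probability $1/(n_\ell)_{e_\ell}$. Omitting the contradictory cases, we get
\begin{equation}\label{sum}
E[\Theta\mathbf 1_{\mathcal A}]=\sum\Theta\,\frac{(n)_\nv}{n^2}\Big(\prod_ap_a\Big)\,E\Big[\mathbf 1_{\mathcal A}\prod_\ell\frac1{(n_\ell)_{e_\ell}}\Big].
\end{equation}
The sum runs over at most $(q+2)^{q+2}$ patterns and their admissible assignments. The number $p_a$ is the probability of the cell of point $a$, and the expectation is over the cells of the other $n-\nv$ observations.

A pattern has one or two components. Sum over assignments along a spanning forest. Each root contributes at most $1$. Each other point is confined to two lines by its parent and contributes at most $2/k$. Thus, for each pattern,
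\begin{equation}\label{uniform}
\sum_{\text{assignments}}k^{\nv-2}\prod_ap_a\le2^{\nv}.
\end{equation}
Let $e_*=\sum_\ell e_\ell$, so that $\nv-2\le\na\le e_*\le2q$. Then
\[
\frac{(n)_\nv}{n^2}\prod_\ell\frac1{(n_\ell)_{e_\ell}}=k^{\nv-2}\,y^{e_*-\nv+2}\prod_{i<\nv}\Big(1-\frac{iy}k\Big)\prod_{i=1}^{e_*}\frac1{1+D_i},
\]
where each $D_i$ has the form $y(n_\ell-t)-1$ with $0\le t<2q$.

Let $D_*=2qy+\max|yn_\ell-1|$, with the maximum over relevant lines. Let $\mathcal T$ be the Taylor polynomial of $\prod(1+D_i)^{-1}$ containing the terms of total degree less than $2q+4$. There are at most $2^{e_*+t}$ monomials of degree $t$, and $|D_i|\le1/2$ on $\mathcal A$. It follows that
\[
\Big|\mathbf 1_{\mathcal A}\prod_i(1+D_i)^{-1}-\mathcal T\Big|\le C^qD_*^{2q+4}.
\]
Indeed, if $D_*\le1/4$, then $\mathcal A$ holds and we sum the tail of the Taylor series. If $D_*>1/4$, each of the two terms satisfies the bound separately.

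Binomial moment bounds give $ED_*^{2q+4}\le(Cq)^{Cq}y^{q+2}$. A mixed multinomial moment of order $t$ is a polynomial of degree at most $t$ in $n=k/y$, so $E\mathcal T$ is a polynomial in $y$ of degree less than $2q+4$. Substituting in (\ref{sum}) and using (\ref{uniform}) proves (\ref{poly}).

\emph{Step 2: Markov's inequality.} This step follows \cite{cgtv,mpv}. Let $\tau_i$ be the Chebyshev polynomials of $[0,L]$, and let $\Psi(n)$ be one of
\[
n^{-1}E\Tr\tau_i(H),\qquad E\eta_n(\tau_i),\qquad E[\eta_n(\tau_i)\eta_n(\tau_{i'})].
\]
Then $|\Psi(n)|\le1$. Put $q=1+(i+i')\deg\psi$, with $i'=0$ in the first two cases. Expansion into words writes $\Psi$ as a combination of quantities $E\Theta$ whose coefficients have absolute sum at most $C^q$. By (\ref{poly}), there is a polynomial $P$ of degree $D\le Cq$ with $|\Psi(n)-P(y)|\le y^2$ for $y\le y_0$. We can take $1/y_0$ to be an integer between $2D^2$ and $Cq^C$.

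Thus $|P|\le2$ at the reciprocals of the integers in $[1/y_0,\infty)$, and the gaps between these points are at most $y_0^2$. Markov's inequality states that $\|P'\|\le2D^2\|P\|/y_0$ for the supremum norm on $[0,y_0]$. Hence $\|P\|\le2+y_0D^2\|P\|$, and so $\|P\|\le4$. Two further applications give $\|P'\|+\|P''\|\le Cq^C$. By Taylor's formula,
\[
|\Psi(n)-P(0)-P'(0)y|\le Cq^Cy^2
\]
for $y\le y_0$. For $y>y_0$ the same bound holds after enlarging $C$, because $|\Psi|\le1$.

The Chebyshev coefficients of $h\in C^p$ are at most $C\|h\|_{C^p}(1+i)^{-p}$ in absolute value. For large $p$ we may therefore sum these expansions, which proves (\ref{m1}). With $\eta=\lim_nE\eta_n$ it also proves (\ref{m2}). The constant term vanishes there because $\Var\eta_n(\tau_i)\to0$ by the Efron--Stein inequality. \qed

\subsection*{A.5. Proof of Lemma \ref{location}}
\emph{Step 1: the functionals $\nu_0$ and $\nu_1$.} A compactly supported distribution on $\mathbb R$ is recovered from the jump of its Stieltjes transform across the real axis. Suppose the transform continues from $z\ll0$ to a meromorphic function near $(-\infty,\Lambda_c)$ with only simple poles. Then, on that interval, the distribution consists of the corresponding point masses. We use this fact three times.

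By (\ref{loops}), for any bounded $c$ the empirical distribution of the eigenvalues converges in probability to a measure $\nu_0$ that does not depend on $c$. By (\ref{series}), $\int(t-z)^{-1}d\nu_0(t)=m(x)$. This function is analytic for $z<\Lambda_c$, and its derivative $m'(x)/\Lambda'(x)$ diverges as $z\uparrow\Lambda_c$. Hence the support of $\nu_0$ begins exactly at $\Lambda_c$. In particular, $\lambda_j\le\Lambda_c+o_P(1)$.

Now fix a checkerboard, and take the logarithm of the determinant in (\ref{factor}) for large $x$. The scalar $m$ and the two outer factors contribute a constant multiple of $n$, up to $o(1)$. Put $s_q=\sum_l\hat\kappa_x(l)^q$. By (\ref{loops}), (\ref{nica}) and dominated convergence,
\[
\nu_1(\log(\cdot-z))=-\lim_n\sum_{l\ge1}\frac1lE\Tr(\kappa_x[S]\kappa_x[T])^l=\sum_{q\ge1}\frac1q\sum_{i\ge0}\log(1-\rho_i^2s_q^2).
\]
Only finitely many $\rho_i$ are nonzero. In a complex neighborhood of any $x>x_c$, we have $\sum_l|\hat\kappa_x(l)|^2\le\vartheta$ for some $\vartheta<1$. Then $|s_q|\le\vartheta^{q/2}$ for $q\ge2$, so these terms have an analytic sum. For $q=1$ we have $s_1=\kappa_x(0)=1/r(x)$. Differentiating in $z$, we conclude that
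\begin{equation}\label{nu1}
\nu_1(h)=\sum_{i:\ \rho_i>r_c}h(\Gamma(\rho_i))\qquad\text{for smooth $h$ supported in }(-\infty,\Lambda_c).
\end{equation}

\emph{Step 2: an upper bound on the number of eigenvalues.} Let $c$ satisfy (A), let $k=\lfloor\sqrt n\rfloor$, and let $\bar c_k$ be the checkerboard of its cell averages. It has the same upper and lower bounds as $c$, and the Poincar\'e inequality gives $\|\bar c_k-c\|_2\le C/k$. Write $\mathbf P$ and $\mathbf P_k$ for the laws of the two samples. Then
\begin{equation}\label{contig}
E_k\Big(\frac{d\mathbf P}{d\mathbf P_k}\Big)^2=\Big\{1+\int\frac{(c-\bar c_k)^2}{\bar c_k}\Big\}^n\le C,
\end{equation}
and the same holds with the roles exchanged. The two sequences of laws are thus mutually contiguous.

Let $\nu_{1,k}$ be the functional $\nu_1$ of $\bar c_k$. By (\ref{m1}), the functionals
\[
h\mapsto E_k\Tr h(H)-n\nu_0(h)-\nu_{1,k}(h)
\]
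are uniformly bounded on $C^p$. They tend to zero on polynomials. Indeed, (\ref{nica}) holds along the sequence $\bar c_k$, and its right side is continuous in the density for the $L^2$ norm. They therefore tend to zero on all of $C^p$.

Fix $z\in(0,\Lambda_c)$ different from every $\Gamma(\rho_i)$ with $\rho_i>r_c$. Let $J$ be the number of $i\ge0$ with $\rho_i>r_c$ and $\Gamma(\rho_i)<z$, and let $J_n$ be the number of eigenvalues of $H$ in $[0,z]$. The singular values of $\bar c_k$ converge uniformly to those of $c$. Applying (\ref{nu1}) to a smooth majorant of the indicator of $[0,z]$ gives $\limsup E_kJ_n\le J$.

\emph{Step 3: a lower bound.} Let $\rho\in(r_c,1)$ be a singular value of $K$. Under (A), the functions $f=Kg/\rho$ and $g=K^*f/\rho$ have square-integrable derivatives, so Lemma \ref{far} applies. It shows that the spectral measure $h\mapsto\langle\phi,h(H)\phi\rangle_n$ converges weakly in probability to a measure with Stieltjes transform $G(f,\cdot)$. Near $z=\Gamma(\rho)$,
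\begin{equation}\label{pole}
b\sim\frac{z-\Gamma(\rho)}{(1+\rho)\Gamma'(\rho)},\qquad G(f,z)\sim\frac{\alpha\|f\|_2^2}{\Gamma(\rho)-z},\qquad \alpha=-2(1+\rho)^2m(x_*)\Gamma'(\rho)>0,
\end{equation}
where $r(x_*)=\rho$. The limiting measure thus has an atom of mass $\alpha\|f\|_2^2$ at $\Gamma(\rho)$.

Let $h\ge0$ be a continuous bump at $\Gamma(\rho)$. The quadratic form $f\mapsto\langle\phi,h(H)\phi\rangle_n$ on $\mathcal F$ has a positive definite limit. Hence, with probability tending to one, $H$ has at least $\dim\mathcal F$ eigenvalues in the support of $h$. Counting also $\lambda_0=0$, we obtain $\mathbf P(J_n\ge J)\to1$.

By contiguity $\mathbf P_k(J_n\ge J)\to1$, and Step 2 then forces $\mathbf P_k(J_n=J)\to1$. By contiguity again, $\mathbf P(J_n=J)\to1$. Together with $\lambda_j\le\Lambda_c+o_P(1)$, this proves the lemma. \qed

\subsection*{A.6. Proof of Theorem \ref{main}}
We show that $\sqrt n(G_n-G)$ is tight as an analytic function on a domain that surrounds $z_*=\Gamma(\rho)$, and we identify its limit far from the spectrum. A similar use of analytic continuation, for characteristic polynomials, appears in \cite{bcg}.

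\emph{Step 1: the domain.} Let $\mathcal U$ be an open rectangle, symmetric about the real axis, that contains $[-R,z_*]$. Take $R$ so large that $\mathcal U$ contains an interval on which Lemma \ref{far} applies to densities bounded by $2\sup c$. Choose $\mathcal U$ so close to this segment that the following hold near its closure:
\begin{itemize}
\item $\operatorname{Re}z<\Lambda_c$ and $|\im z|<1$;
\item $x=\Lambda^{-1}(z)$ is holomorphic with positive real part;
\item $\sum_l|\hat\kappa_x(l)|^2\le\vartheta<1$;
\item $b=1-(1+\rho)(1-xm)$ vanishes only at $z_*$.
\end{itemize}
After pairing $w$ with $w^{-1}$, the series (\ref{W}) is orthogonal, and $\sum_{w\ne1}|\kappa_x(w)|^2\le2\vartheta/(1-\vartheta)$. It therefore converges in mean square in $L^2(\mathcal U)$ and defines a random holomorphic function. So $G$ and $F$ extend holomorphically to $\mathcal U\setminus\{z_*\}$.

Remove from $\mathcal U$ small disjoint closed discs around those points $\Gamma(\rho_i)$, $\rho_i>r_c$, that lie in its closure. Call the resulting connected domain $\mathcal D$. Let $\mathcal E_n$ be the event that $H$ has no eigenvalue in $\mathcal D$ and that its eigenvalues in the disc around $z_*$ are exactly $\lambda_j,\dots,\lambda_{j+d-1}$. By Lemma \ref{location}, $\mathbf P(\mathcal E_n)\to1$.

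\emph{Step 2: a checkerboard with the same singular value.} Let $k=\lfloor\sqrt n\rfloor$. For large $k$, the density $\bar c_k$ has exactly $d$ singular values $\bar\rho_i$ within $C/k$ of $\rho$, and its other singular values stay away from $\rho$. The corresponding unit singular functions $\bar f_i,\bar g_i$ are uniformly bounded step functions with mean zero. Put
\[
c_k(u,v)=\bar c_k(u,v)+\sum_{i=1}^d(\rho-\bar\rho_i)\bar f_i(u)\bar g_i(v).
\]
For large $k$ this is a checkerboard copula density with values between $\frac12\inf c$ and $2\sup c$, and $\|c_k-c\|_2\le C/k$. From now on $\mathbf P_k$ refers to $c_k$. The contiguity bound (\ref{contig}) remains valid.

The operator $K_k$ of $c_k$ has $\rho$ as a singular value, uniformly separated from the others. Fix a unit vector $f\in\mathcal F$. Since $\|(K_kK_k^*-\rho^2)f\|_2\le C/k$, there is a unit singular pair $f_k,g_k$ of $K_k$ for $\rho$ with
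\[
\|f_k-f\|_2+\|g_k-g\|_2\le C/k.
\]
These step functions are uniformly bounded. Let $\phi_k=f_k+g_k$ and $G_{n,k}(z)=\langle\phi_k,(H-z)^{-1}\phi_k\rangle_n$.

\emph{Step 3: tightness.} Apply Lemma \ref{master} to $c_k$ and $\phi_k$, after rescaling $\phi_k$ by a constant, with the test functions $h_z(t)=(t-z)^{-1}$. The functions $\eta(h_z)$ and $\Sigma(h_z,h_{z'})$ are holomorphic for $z,z'\notin[0,L]$. Lemma \ref{far}, applied with $k$ held fixed, identifies them on a real interval. There $\eta(h_z)=G(f,z)$, and $\Sigma(h_z,h_{z'})$ is the covariance of the limit (\ref{F}) for $c_k$ and $f_k$.

By the identity theorem, these formulas hold on the connected set $\mathcal U\setminus[0,L]$. The explicit covariance is bounded on $\mathcal D\times\mathcal D$ uniformly in $k$, because $f_k$ and $g_k$ are uniformly bounded, $|s(x,x')|\le\vartheta$, and $b$ is bounded away from zero. Since $k^2\le n$ and $\|h_z\|_{C^p}\le C|\im z|^{-p-1}$, inequality (\ref{m2}) with $h=h_z$ and $\tilde h=h_{\bar z}$ gives
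\[
nE_k|G_{n,k}(z)-G(f,z)|^2\le C|\im z|^{-2p-2},\qquad z\in\mathcal D\setminus\mathbb R.
\]
Consequently the area integral of $n|G_{n,k}-G|^2|\im z|^{2p+2}$ over $\mathcal D$ is bounded in probability under $\mathbf P_k$. By contiguity it is also bounded in probability under $\mathbf P$. Moreover,
\[
|G_n(f,z)-G_{n,k}(z)|^2\le\frac{C\,\mathbb P_n(\phi-\phi_k)^2}{|\im z|^2},\qquad E\,\mathbb P_n(\phi-\phi_k)^2\le\frac Cn.
\]
The holomorphic functions $F_n=\sqrt n(G_n-G)\mathbf 1_{\mathcal E_n}$ on $\mathcal D$ therefore satisfy
\[
\int_{\mathcal D}|F_n|^2|\im z|^{2p+2}=O_P(1).
\]
By H\"older's inequality, $\int_{\mathcal D}|F_n|^\beta=O_P(1)$ for sufficiently small $\beta>0$. Since $|F_n|^\beta$ is subharmonic, the supremum of $|F_n|$ on each compact subset of $\mathcal D$ is $O_P(1)$. By Montel's theorem, $(F_n)$ is tight for locally uniform convergence.

The law of a random holomorphic function on a connected domain is determined by its finite-dimensional distributions on an interval. Lemma \ref{far}, now applied to $c$, thus shows that $F_n\xrightarrow{d}F$ on $\mathcal D$. The convergence is joint over finitely many $f$. By polarization it holds for the quadratic forms on $\mathcal F$.

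\emph{Step 4: residues.} Let $\Pi$ be the spectral projection of $H$ for the disc around $z_*$, and integrate along a circle in $\mathcal D$ that surrounds only this disc. On $\mathcal E_n$,
\[
\langle\phi,\Pi\phi\rangle_n=-\frac1{2\pi i}\oint G_n\,dz,\qquad
\langle\phi,(H-z_*)\Pi\phi\rangle_n=-\frac1{2\pi i}\oint(z-z_*)G_n\,dz.
\]
Put $Q(f)=N_2(f)+\frac12W(f,x_*)$, which has the covariance stated in the theorem. By (\ref{F}) and (\ref{pole}), $F$ has a pole of order at most two at $z_*$, and the coefficient of $(z-z_*)^{-2}$ is $-\alpha\Gamma'(\rho)Q(f)$. The pole of $G$ is simple. Hence, as quadratic forms on $\mathcal F$,
\[
\langle\phi,\Pi\phi\rangle_n\xrightarrow{P}\alpha\|f\|_2^2,\qquad
\sqrt n\,\langle\phi,(H-z_*)\Pi\phi\rangle_n\xrightarrow{d}\alpha\Gamma'(\rho)Q(f).
\]
By the first limit, $f\mapsto\Pi\phi$ is an isomorphism of $\mathcal F$ onto the range of $\Pi$ with probability tending to one. The numbers $\sqrt n(\lambda_{j+i}-z_*)$, $0\le i<d$, are then the eigenvalues of the second form relative to the first. They converge jointly to the eigenvalues of $\Gamma'(\rho)Q$. Since $\Gamma'(\rho)<0$, the delta method completes the proof. \qed

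\subsection*{A.7. Proofs of Corollaries \ref{one} and \ref{many}}
For $\psi=2-2\cos\theta$ we have $m(x)=\{x(x+4)\}^{-1/2}$. The equation $xm=r/(1+r)$ gives $x=4r^2/(1+2r)$, and so $\Lambda=x(1-r)/r=4r(1-r)/(1+2r)$. Therefore
\[
\Gamma'(r)=\frac{4(1-2r-2r^2)}{(1+2r)^2},\qquad s=1+\frac{\Gamma'(r)}{dx/dr}=\frac1{2r(1+r)}.
\]
It follows that $r_c=(\sqrt3-1)/2$ and $\Lambda_c=4-2\sqrt3$. The larger root of $\Gamma(r)=\lambda$ is (\ref{nn}). Corollary \ref{one} now follows from Theorem \ref{main}.

As $M\to\infty$, $\psi_M\to2$ in $L^2$. For each fixed $x>0$ this gives $r_M(x)\to x/2$ and $s_M(x,x)\to0$. Since $r_M$ is increasing and $s_M(x,x)$ is decreasing in $x$, we get $x_{c,M}\to0$ and $r_{c,M}\to0$. For fixed $\rho>0$ we also get $r_M^{-1}(\rho)\to2\rho$, so the value of $s$ in Theorem \ref{main} tends to zero. By (\ref{excess}), $\sigma^2_M\to\Var(\zeta)$.

Finally, dependence implies $\rho_1>0$, so we can choose $M_0$ with $2r_{c,M_0}<\rho_1$. By Lemma \ref{location}, with probability tending to one, $\hat M$ belongs to the finite set of $M\le M_0$ with $r_{c,M}<\rho_1$. For each such $M$, Theorem \ref{main} gives $\hat\rho_{1,M}-\rho_1=O_P(n^{-1/2})$. \qed

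\end{document}
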